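# How Often Can Peer Communication Benefit a Persuader?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender must persuade $k$ of $n$ receivers, where $n/2\le k<n$, and each receiver sees the messages of his neighbors in a network. Kerman, Tenev and Zabarnyi (2025) showed that adding links can raise her value. We determine how often this can happen in their model as a large network grows from empty to complete. First, the largest number of times that the value can climb from its minimum (public signaling) to its maximum (private signaling) is $\Theta(n^2)$ if $k=n/2$, and $\Theta\big(n^2/\log\frac{2n}{2k-n}\big)$ if $k>n/2$. This order is attained with every climb caused by a single link. Second, if $k\le n-3$, there are $(1-o(1))\binom n2$ nested networks with strictly increasing values. For $k\ge n-2$ this is impossible. Third, at most $(\sqrt2-1)n^2$ consecutive links can each raise the value, and $\Omega(n^2)$ can if $k\le n-2$.

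**Keywords:** Bayesian Persuasion; Networks; Non-Monotonicity; Extremal Set Theory

**JEL Classification:** C72, D72, D82, D85

## 1 Introduction

Communication networks grow one link at a time. Two voters start discussing politics, or a platform introduces one customer to another. Each new link lets two people see more of what an interested party tells their peers, so one might expect it to weaken that party.

**Information spillovers.** Kerman, Tenev and Zabarnyi (2025), henceforth KTZ, show that this expectation can fail. Their sender needs a critical mass of $k$ out of $n$ receivers, and her value lies between the public value $V^p$ and the private value $V^n_k$. They exhibit four nested networks along which the value falls, rises and falls again. For several families of networks, they also construct an extension that lifts the value to $V_k^n$.

**Our focus.** These results are consistent with a value that usually declines with density and occasionally recovers. We ask how far the non-monotonicity can go. **If all $\binom n2$ links are added one at a time, how often can the sender gain, and by how much?**

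**Our contribution in a nutshell.** We give three answers, each consisting of a construction and a bound.

Theorem 1 concerns the largest possible gain, from $V^p$ to $V_k^n$. For every $n/2\le k<n$, it determines up to a constant factor how often this gain can occur.

| Critical mass | Largest number of climbs from $V^p$ to $V^n_k$ |
|---|---|
| Exactly half, $k=n/2$ | $\Theta(n^2)$ |
| Strict majority, $k=\lfloor n/2\rfloor+1$ | $\Theta(n^2/\log n)$ |
| Two thirds, $k=\lceil 2n/3\rceil$ | $\Theta(n^2)$ |

In the first and third cases, a constant fraction of all links can each take the sender from her worst value to her best. Under strict majority no order of the links achieves this.

Theorem 2 concerns gains of any size. When $k\le n-3$, the value can increase strictly along $\binom n2-O(n^{13/7})$ nested networks, so almost every link can benefit the sender. The condition on $k$ cannot be weakened.

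Theorem 3 shows that the gains must nevertheless be interrupted. In a large network, an unbroken run of beneficial links contains at most 83% of all links.

**Applications.** In voting and marketing, the number of ties is a tempting measure of how well a population resists manipulation. Our results show that it can point the wrong way over almost its whole range. They also show that an assessment of a network can be reversed by one overlooked link. These are worst-case statements, and we make no claim about typical networks.

### 1.1 An Illustrative Example

A firm needs three of six clients to adopt a product that is good with probability $1/4$. A client adopts if he thinks it at least as likely good as bad. Here $V^p=1/2$ and $V^6_3=3/4$.

Clients $1,2,3,4$ are all linked to each other, and client $5$ is linked to $2,3,4,6$. Every set of three clients includes one of $1,2,3,4$, and the information of these four is nested. This holds the value down to $1/2$ (Lemma 4).

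Now link $1$ to $6$. The firm sends random bits to clients $1,2,5$, with an odd sum serving as a warning. It can also send an explicit warning to client $6$. Exactly $2,3,4$ can read the first warning, and exactly $1,5,6$ can read the second. A good product triggers no warning. A bad product triggers the first, the second or both, each with probability $1/3$. An unwarned client has posterior $1/2$ and adopts, so the value is $3/4$.

One more link, between $1$ and $5$, makes the information of $1,2,3,4$ nested again, and the value returns to $1/2$. Since links are never removed, it is unclear how often such a cycle can be repeated. Theorem 1 answers this.

### 1.2 Related Literature

The model builds on Kamenica and Gentzkow (2011). The private benchmark comes from Arieli and Babichenko (2019) and Kerman, Herings and Karos (2024). Non-monotonicity in network density appears in Kerman and Tenev (2021, 2024) and is developed by KTZ, the work closest to ours. Kerman, Tenev and Tsodikovich (2025) give lower bounds on the value of a fixed network and sufficient conditions for optimality. We know of no earlier bounds on the number of gains along a growing network.

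Babichenko, Talgam-Cohen, Xu and Zabarnyi (2021) and Galperti and Perego (2025) use secret sharing to show that only information domination constrains the sender. Lemma 1 is their argument. Labeling receivers by incomparable sets also follows Babichenko et al. Zabarnyi (2026) studies the computation of optimal experiments for a fixed domination hierarchy, and our Lemma 2 resembles the treatment of a chain in his Example 1.

The logarithm in Theorem 1 comes from the skew version, due to Frankl (1982) and Kalai (1984), of the set-pair inequality of Bollobás (1965).

**Paper structure.** Section 2 gives the model and Section 3 the basic tools. Section 4 states the three theorems, and Section 5 concludes. Appendix A contains auxiliary results, and Appendix B proves the statements in the main text.

## 2 Setup

**Communication and preferences.** We use the model of KTZ. There is a set $N$ of $n$ receivers. The state is $X$ with probability $\lambda$ and $Y$ otherwise. The sender commits to an *experiment*, which assigns to each state a finitely supported distribution over profiles of messages, one message per receiver. The number of available messages is unbounded.

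In an undirected network $g$, the neighborhood $N_i=N_i(g)$ consists of $i$ and the receivers linked to him. Receiver $i$ sees the messages of all members of $N_i$. He chooses $x$ if his posterior on $X$ is at least $1/2$, and $y$ otherwise. The *value* $V(g)$ is the supremum, over experiments, of the probability that at least $k$ receivers choose $x$.

We assume throughout that $n/2\le k<n$ and $0<\lambda<k/(n+k)$. We write
$$r=n-k,\qquad d=2k-n.$$
By Proposition 1 of KTZ, $V(g)$ lies between $V^p=2\lambda$ and $V_k^n=(1+n/k)\lambda$. We rescale the value by defining $\theta(g)\in[0,r/n]$ through
$$V(g)=\lambda+\frac{\lambda}{1-\theta(g)}.$$
Constants in asymptotic notation do not depend on $k$ or $\lambda$.

**Information domination.** Write $i\preceq j$ if $N_i\subseteq N_j$. Two receivers are *comparable* if one dominates the other in this sense, and *twins* if their neighborhoods are equal. A *chain* is a set of pairwise comparable receivers. Every chain is a clique of $g$. A *bloc* is a connected component of the graph that joins comparable receivers. A *center* is a receiver linked to everybody.

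**Growth.** A *growth process* is a sequence $g^0,g^1,\dots,g^{\binom n2}$ that leads from the empty network to the complete one by adding one link at a time. A link is *beneficial* if its addition strictly raises the value.

**Definition 1 (Swings and jumps).** A *swing* is a time interval $[t,t']$ with $V(g^t)=V^p$ and $V(g^{t'})=V_k^n$. It is a *jump* if $t'=t+1$.

## 3 Basic Results

The first lemma says that the sender can hide a message for $j$ from everyone who does not dominate $j$.

**Lemma 1 (Secret sharing).** *Let $(m_j)_{j\in N}$ be finitely valued random variables whose joint law depends on the state. Some experiment on $g$ gives each receiver $i$ the posterior he would have from observing $(m_j)_{j\preceq i}$. Consequently, if every relation $j\preceq i$ of $g$ also holds in $g'$, then $V(g')\le V(g)$.*

The sender can afford to lose $r$ receivers. The next two lemmas relate her value to how often a random set of that size can contain each chain.

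**Lemma 2 (Covering).** *For every $g$ there is a random set $O\subseteq N$ with $|O|\le r$ such that $\Pr[Z\subseteq O]\ge\theta(g)$ for every chain $Z$.*

**Lemma 3 (Attainment).** *Let $C$ be a set of centers. Let $A_0,A_1,\dots,A_p$ partition $N\setminus C$, with no comparable pair meeting two parts. Both $C$ and $A_0$ may be empty. Suppose that a random set $O$, with $C\subseteq O$ and $|O|\le r$, satisfies the following.*

1. *Each $A_l$ with $l\ge1$ is contained in $O$ with probability $\theta$ and is disjoint from $O$ otherwise.*
2. *If $A_0\neq\emptyset$, then $O\cap A_0$ has law $\alpha\delta_{A_0}+\beta\sum_Z\delta_Z+\gamma\delta_\emptyset$. Here $\delta$ denotes a point mass, $Z$ ranges over the maximal chains of $A_0$, and $\alpha,\beta,\gamma\geq0$ with $\alpha+\beta=\theta$.*

*Then $\theta(g)\ge\theta$.*

We use these lemmas to recognize the two ends of a swing. Part (b) below is close to Lemma 4 of KTZ.

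**Lemma 4 (Extreme values).**

*(a) $V(g)=V^p$ if and only if some chain has $r+1$ members.*

*(b) $V(g)=V_k^n$ if and only if some random union of blocs has exactly $r$ members and contains each receiver with probability $r/n$. In that case every bloc has at most $r$ members. If also $d>0$, any two blocs have at most $k$ members in total.*

## 4 Repeated Gains from Network Extensions

### 4.1 Swings between the Public and Private Values

Put
$$\ell=\begin{cases}1&\text{if }k=n/2,\\[2pt] \log_2\dfrac{2n}{2k-n}&\text{if }k>n/2.\end{cases}$$

**Theorem 1 (Swings).** *Let $n$ be sufficiently large and $n/2\le k<n$.*

*(a) Some growth process has $\Omega(n^2/\ell)$ jumps.*

*(b) Every growth process has $O(n^2/\ell)$ pairwise disjoint swings.*

The construction treats a chain of $r$ receivers as a queue. One receiver joins at the top, and the value drops to $V^p$. The receiver at the bottom then gains a link and leaves the chain, and the value jumps to $V_k^n$.

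The cost of repeating this depends on the receivers outside the queue. If $k=n/2$, the sender can treat them as a single group, so they may remain nested until they are needed again. If $k>n/2$, Lemma 4(b) confines them to blocs of size at most $d$. Many receivers must therefore pass from being nested to being incomparable and back. The set-pair inequality shows that this round trip costs $\Omega(\ell)$ links per receiver. Part (b) shows that no process avoids this cost, even if its swings take many links and use different chains.

### 4.2 Sequences with Increasing Values

KTZ call a nested sequence of networks monotonic if its values weakly decrease. Call $g_0\subsetneq\dots\subsetneq g_L$ an *increasing sequence of length $L$* if its values strictly increase. Clearly $L\le\binom n2$.

**Theorem 2 (Increasing sequences).**

*(a) If $n/2\le k\le n-3$, there is an increasing sequence of length $\binom n2-O(n^{13/7})$. Hence some growth process has only $O(n^{13/7})$ links that are not beneficial.*

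*(b) An increasing sequence has length at most $(n^2+2)/3$ if $k=n-2$, and at most $1$ if $k=n-1$.*

For part (a), we build networks whose value is a strictly decreasing function of the number of maximal chains with three members. Almost every link destroys one such chain. Occasionally a link must restore many of them, and we offset it by another link that destroys more. The individual gains are very small.

### 4.3 Consecutive Beneficial Links

The exceptional links in Theorem 2(a) are few, but they cannot all be moved to the beginning and end of the process. A *run* is an increasing sequence in which each step adds a single link.

**Theorem 3 (Runs).** *The size $\omega$ of a largest clique is constant along a run, and the run has length at most $n(\omega-1)$. Consequently, every run has length at most $(\sqrt2-1)n^2$. If $n$ is sufficiently large and $n/2\le k\le n-2$, there is a run of length $\Omega(n^2)$.*

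A beneficial link must free one of its endpoints from domination by someone else. We show that a receiver who is freed $j$ times during a run ends up in a clique of size $j+1$. Since a run cannot enlarge the largest clique, a long run must begin with many links already in place.

## 5 Conclusion

The non-monotonicity found by KTZ can occur at almost every link when $k\le n-3$. The largest possible gain can recur $\Theta(n^2/\ell)$ times, and narrow majority requirements limit it by a logarithmic factor. We have not determined the best constants in Theorems 1 and 3, or the best error term in Theorem 2(a).

## Appendix A: Additional Results

### A.1 Tagged Networks

A *tagged network* consists of centers (possibly none), *main* receivers, and a *ring* of $\rho\ge4$ receivers who induce a cycle. Fix $\lfloor\rho/2\rfloor$ pairwise unlinked ring members. Two of them are linked to all main receivers, and the others are called *tags*. Every other link between a main receiver and the ring must end at a tag. To *give* a tag to a main receiver is to add this link.

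**Lemma 5 (Tags).** *In a tagged network, a ring member is comparable to no other receiver except the centers. For main receivers, $u\preceq v$ if and only if $v$ has every tag of $u$ and every main receiver in $N_u$ belongs to $N_v$.*

*Proof.* Unlinked receivers are incomparable. So are neighbors on the ring, because $\rho\ge4$. Suppose that a ring member $t$ is linked to a main receiver $v$. The ring neighbors of $t$ lie outside $N_v$. One of the two ring members linked to all main receivers lies outside $N_t$. Hence $t$ and $v$ are incomparable. The second assertion restates $N_u\subseteq N_v$. ∎

### A.2 Networks with an Explicit Value

For $t\ge2$, call a nonempty set $A$ of receivers *$t$-layered* if each maximal chain of $A$ has either $t$ members or one. Let $M$ and $f$ count the maximal chains of these two kinds. Put $\varphi=0$ if $f=0$, and $\varphi=\max\{1,f/t\}$ otherwise. Let
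$$\eta=\frac1{M+\varphi}.$$

**Lemma 6 (Counting chains).** *Suppose that $N$ is partitioned into $z$ centers, a $t$-layered set $A$, and $Q$ chains of size $B>t$. Suppose that no comparable pair meets two of the last $Q+1$ parts.*

*(a) If $Q=0$ and $r=z+t$, then $\theta(g)=\eta$.*

*(b) If $|A|\le B$ and $r=z+aB+t$ for an integer $a$ with $1\le a\le Q<M$, then*
$$\frac1{1-\theta(g)}=\frac{Q+1/(1-\eta)}{Q-a+1}.$$

*In both cases the value strictly decreases in $M$ when the other parameters are fixed.*

*Proof.* Suppose that a random set of at most $t$ receivers contains each maximal chain of $A$ with probability at least $\eta'$. Consider the $M$ events that it equals a given chain of size $t$, and the event that it contains a singleton maximal chain. These events are disjoint, and the last has probability at least $\varphi\eta'$. Thus $\eta'\le\eta$.

Equality is attained by the following set $O_A$. Take each chain of size $t$ with probability $\eta$. With the remaining probability $\varphi\eta$, take $\min\{t,f\}$ of the singletons uniformly at random.

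Now take $O$ from Lemma 2. Remove the $z$ centers if $O$ contains them all, and otherwise replace $O$ by the empty set. A chain remains a chain when centers are added. So the new set has at most $r-z$ members and contains every chain of the remaining receivers with probability at least $\theta(g)$.

In case (a), this gives $\theta(g)\le\eta$. For the converse, apply Lemma 3 to $O_A$ together with the centers. Take $A_0$ to be the union of the chains of size $t$, and make each singleton a separate part.

In case (b), $O$ contains at most $a$ of the $Q$ chains. If it contains exactly $a$, it has at most $t$ members in $A$. Let $\alpha$ be the probability that it contains fewer than $a$. Then
$$\theta(g)\le\min\Big\{\frac{a-\alpha}Q,\ \alpha+(1-\alpha)\eta\Big\}.$$
The first expression decreases in $\alpha$ and the second increases. Since $\eta\le a/Q$, they meet at some $\alpha^*\in[0,1]$, and their common value bounds $\theta(g)$.

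Lemma 3 attains this bound. With probability $\alpha^*$, take the centers, all of $A$, and $a-1$ of the $Q$ chains chosen uniformly. Otherwise take the centers, $O_A$, and $a$ of the $Q$ chains chosen uniformly. Eliminating $\alpha^*$ gives the formula. ∎

### A.3 From a Chain to an Antichain and Back

We use the following theorem of Frankl (1982) and Kalai (1984). Let $P_1,Q_1,\dots,P_m,Q_m$ be sets of size at most $L$. If $P_i\cap Q_i=\emptyset$ for all $i$, and $P_i\cap Q_j\ne\emptyset$ for all $i<j$, then $m\le\binom{2L}L$.

**Lemma 7 (Round trips).** *Let $B_i\subseteq A_i\subseteq C_i$, for $i=1,\dots,m$, be finite sets with $|C_i\setminus B_i|\le L$. Suppose that the $B_i$ are pairwise comparable under inclusion, as are the $C_i$, and that the $A_i$ are pairwise incomparable. Then $m\le(L+1)4^L$.*

*Proof.* Split the indices into classes according to $|B_i|$ modulo $L+1$. Order one class by $|B_i|$, breaking ties by $|C_i|$. Within the class, $|B_i|<|B_j|$ implies $|C_i|\le|B_i|+L<|C_j|$. Hence $i<j$ implies both $B_i\subseteq B_j$ and $C_i\subseteq C_j$.

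Put $P_i=A_i\setminus B_i$ and $Q_i=C_i\setminus A_i$. These two sets are disjoint. For $i<j$, the nonempty set $A_i\setminus A_j$ lies in $P_i\cap Q_j$. So each class has at most $\binom{2L}L\le4^L$ indices. ∎

## Appendix B: Proofs

### Proof of Lemma 1

Encode $m_j$ in a finite cyclic group. Write it as a sum of shares indexed by $N_j$, chosen uniformly subject to their sum and with fresh randomness for each $j$. Send each receiver all shares indexed by him.

If $j\preceq i$, receiver $i$ sees all shares of $m_j$, which amounts to seeing $m_j$ and independent noise. Otherwise he sees a proper subset of these shares, which is independent noise. This proves the first assertion.

For the second, fix an experiment on $g'$ and let $m_j$ be everything that $j$ sees there. If $j\preceq i$ in $g$, then $m_i$ determines $m_j$. So the construction reproduces on $g$ the joint law of the state and the posteriors. ∎

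### Proof of Lemma 2

Fix an experiment with success probability $v>\lambda$, and a chain $Z=\{z_1\preceq\dots\preceq z_m\}$. Let $E_j$ be the event that $z_j$ is the first in this list to choose $x$. Receiver $z_j$ knows whether $E_j$ has occurred, so $\Pr[E_j,Y]\le\Pr[E_j,X]$. Summing over $j$ gives
$$\Pr[Y\text{ and some member of }Z\text{ chooses }x]\le\lambda.$$

Condition on the event that the state is $Y$ and the sender succeeds. It has probability at least $v-\lambda$. Let $O$ be the set of receivers who choose $y$. Then $|O|\le r$, and $\Pr[Z\subseteq O]\ge1-\lambda/(v-\lambda)$ for every chain $Z$. Let $v$ tend to $V(g)$ and take a limit point of the laws of $O$. ∎

### Proof of Lemma 3

Every receiver lies in $O$ with probability at least $\theta$, so $\theta\le r/n$. Therefore
$$\kappa=\frac{\lambda}{(1-\lambda)(1-\theta)}\le\frac{\lambda n}{(1-\lambda)k}<1.$$
We define a set $W$ of *warned* receivers. In state $Y$, let $W=O$ with probability $\kappa$, and $W=N$ otherwise. Measure joint probabilities in units of $\lambda/(1-\theta)$. Then the draws of $O$ in state $Y$ have total mass $1$, and state $X$ has mass $1-\theta$.

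If $A_0=\emptyset$, let $W=C$ in state $X$. Otherwise, list each maximal chain of $A_0$ from the bottom up as a sequence of twin classes. The initial segments of these lists form a tree. Its root is $\emptyset$ and its leaves are the maximal chains, say $M$ of them. Let $c(I)$ be the number of children of a node $I$.

In state $X$, put mass $\beta(c(I)-1)$ on $W=C\cup I$ for each inner node $I$, and further mass $\gamma$ on $W=C$. The total is $\beta(M-1)+\gamma=1-\theta$, as required. All sets that receive positive mass have at most $r$ members.

Apply Lemma 1 with $m_j$ indicating whether $j\in W$. A receiver $i\notin C$ then learns $W\cap D_i$, where $D_i=\{j\notin C:j\preceq i\}$ lies in his own part. We claim that he chooses $x$ whenever $i\notin W$. If $i\in A_l$ with $l\geq1$, his observation has mass $1-\theta$ in both states, and the claim holds.

If $i\in A_0$, his observation is a node $I\subseteq D_i$ with $i\notin I$. Any maximal chain containing $I\cup\{i\}$ begins with $I$, so some child of $I$ is contained in $D_i$. The nodes that produce the observation $I$ are $I$ itself and the subtrees of the children not contained in $D_i$. There are at most $c(I)-1$ such subtrees.

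A subtree with $e$ leaves has mass $\beta e$ in state $Y$ and $\beta(e-1)$ in state $X$. The mass $\beta(c(I)-1)$ at $I$ covers these deficits. The mass $\gamma$ contributes equally in both states. So the posterior on $X$ is at least $1/2$, which proves the claim.

The sender therefore succeeds with probability at least $\lambda+(1-\lambda)\kappa=\lambda+\lambda/(1-\theta)$. ∎

### Proof of Lemma 4

(a) A chain of $r+1$ members forces $\theta(g)=0$ by Lemma 2. If there is no such chain, apply Lemma 3 with $A_0=N$ and $O$ a uniformly random maximal chain. This gives $\theta(g)>0$.

(b) Sufficiency follows from Lemma 3, with $A_0=C=\emptyset$ and the blocs as parts. For necessity, take $O$ from Lemma 2. Each receiver lies in $O$ with probability at least $r/n$, and $|O|\le r$, so both hold with equality. A comparable pair also lies in $O$ with probability at least $r/n$. Its members are therefore both in $O$ or both outside it, and $O$ is a union of blocs.

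Each bloc is sometimes contained in $O$, so it has at most $r$ members. If $d>0$, then $2r/n<1$. Any two blocs are then sometimes both contained in $N\setminus O$, which has $k$ members. ∎

### Proof of Theorem 1(a)

**Parameters.** Let $m=\min\{r,\lfloor n/20\rfloor\}$ and $c=\max\{1,\lfloor n/(4r)\rfloor\}$. Then $cm\ge\lfloor n/20\rfloor$ and $c(r+m)\le0.55n$. Build a tagged network without centers whose main receivers form $c$ *teams* of size $r+m$. Initially the main receivers are mutually unlinked and have no tags. Set aside $2m+1$ ordered *rank tags*. For large $n$, at least $n/10$ other tags remain.

Let $D=m$ if $d=0$, and let $D=\max\{1,\lfloor\min(r,d)/2\rfloor\}$ otherwise. Cut $\{1,\dots,m\}$ into $\lceil m/D\rceil$ intervals of length at most $D$. If $d>0$, then $m/D\le3n/d$. We can therefore assign to the intervals nonempty, pairwise incomparable subsets of $\{1,\dots,b\}$, with $b=O(\ell)$. Let $F(i)$ be the subset assigned to the interval containing $i$.

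**The process.** The teams take turns and share the same tags. When the turn of a team $z_1,\dots,z_{r+m}$ begins, make it a clique. For $i\le m$, give $z_i$ the first $i$ rank tags and give $z_{r+i}$ the first $m+1+i$. Give every other member the first $m+1$.

The team plays $\lfloor n/(10(2b+1))\rfloor$ rounds. Each round uses tags $\tau,\epsilon_1,\dots,\epsilon_b,\mu_1,\dots,\mu_b$ that the team has not used before. To start the round, give all the $\epsilon_a$ to $z_1,\dots,z_r$, and give each $z_{r+i}$ the $\epsilon_a$ with $a\notin F(i)$. Then, for $i=1,\dots,m$:

1. give $z_{r+i}$ the remaining $\epsilon_a$;
2. give $z_i$ the tag $\tau$;
3. give $z_i$ the $\mu_a$ with $a\in F(i)$.

Between two rounds, give the whole team all tags of the finished round. After the last round, leave the team as it is.

**The blocs.** After step 1, the receivers $z_i,\dots,z_{r+i}$ differ only in their rank tags. They form a chain of size $r+1$, so the value is $V^p$. Step 2 adds one link, and we show that it is a jump.

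After step 2, call $z_1,\dots,z_i$ *departed*, call $\{z_{i+1},\dots,z_{r+i}\}$ the *queue*, and call the other team members *waiting*. Lemma 5 gives the following incomparabilities.

- A departed receiver is incomparable to everyone in the queue or waiting. He has $\tau$, which they lack, and he has fewer rank tags.
- A waiting receiver is incomparable to everyone in the queue. He has more rank tags but lacks some $\epsilon_a$.
- Receiver $z_i$ is incomparable to the earlier departed receivers. He has more rank tags but no $\mu_a$.
- If $j$ and $j'$ lie in different intervals, the $\mu_a$ make $z_j,z_{j'}$ incomparable when $j,j'<i$. The $\epsilon_a$ make $z_{r+j},z_{r+j'}$ incomparable when $j,j'>i$.

Members of different teams are unlinked. So the queue is a bloc of size $r$, and the team's other blocs have size at most $D$. The same holds after step 3, and hence for every finished team. Ring members and members of unused teams are singleton blocs.

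**The value.** Let $n'$ be the number of receivers outside all queues, and put $p=r/n'$. If $c=1$, then $n'=k$. If $c\ge2$, then $n'\ge3n/4\ge2r$. We construct a random union of blocs $O'$ that consists of exactly $r$ of these receivers and contains each of them with probability $p$.

If $d=0$, take all of them. If $D=1$, take a uniformly random set of size $r$. In the remaining case, $\min\{r,n'-r\}\ge2D$. The number $f$ of singleton blocs outside the queues is at least $n'-cm\ge n'/2$. Hence $pf\ge D$ and $(1-p)f\ge D$.

Let $s_1,\dots,s_e$ be the sizes of the non-singleton blocs outside the queues. Consider the polytope
$$\Big\{\xi\in[0,1]^e:\ \sum_j s_j\xi_j=p\sum_j s_j\Big\}.$$
It contains $(p,\dots,p)$, and each of its vertices has at most one fractional coordinate. Choose a random vertex with mean $(p,\dots,p)$ and round that coordinate without bias. This selects each of the $e$ blocs with probability $p$, and the total size selected is within $D$ of $r-pf$.

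The shortfall from $r$ thus lies in $[0,f]$ and has mean $pf$. Filling it with uniformly chosen singletons gives $O'$.

Finally, choose each queue with probability $r/n$ and choose $O'$ with probability $n'/n$. By Lemma 4(b), the value is $V^n_k$. There are $cm\lfloor n/(10(2b+1))\rfloor=\Omega(n^2/\ell)$ executions of step 2. Add the remaining links in any order. ∎

### Proof of Theorem 1(b)

The claim is trivial if $\ell<8$. So assume $\ell\ge8$, which implies $d\ge1$, and put $L=\lfloor\ell/4\rfloor\ge2$. Then
$$d\le2n\cdot16^{-L},\qquad r\ge n/3,\qquad d+L\le(L+1)d<r/2. \tag{1}$$
Write $N_u(t)$ for $N_u(g^t)$.

Fix a family of disjoint swings. Divide the process into $O(n)$ *epochs* of at most $r/6$ consecutive links. Discard the $O(n^2/L)$ swings that use more than $L$ links, and the $O(n)$ swings that do not lie within one epoch.

**Step 1: one large bloc.** Fix an epoch, and list its swings in order as $[t_j,t_j']$, $j=1,\dots,m$. Let $Z_j$ be a chain of size $r+1$ at time $t_j$. Let $K_j$ consist of its members who gain no link during swing $j$. Let $S_j\subseteq K_j$ consist of those who gain no link during the whole epoch. A new link has at most one endpoint in the clique $Z_j$, so $|K_j|\ge r+1-L$. At most $r/3$ receivers gain a link during the epoch, so $|S_j|>2r/3$.

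At time $t_j'$, the set $K_j$ is still a chain. Let $G_j$ be the bloc containing it. By Lemma 4(b),
$$|G_j|\le r,\qquad|G_j\setminus K_j|<L, \tag{2}$$
and every other bloc at that time has at most $k-|G_j|<d+L$ members.

Each $S_j$ is a chain throughout the epoch. By (1), it is too large for the other blocs, so $S_j\subseteq G_i$ for all $i,j$. Since $|G_1|\le r$, any three of the sets $S_j$ have a common member.

**Step 2: leavers.** Choose $u_j\in Z_j\setminus G_j$ and call him the *leaver* of swing $j$. Then
$$N_{u_j}(t_j)\subsetneq N_v(t_j)\quad\text{for all }v\in K_j. \tag{3}$$
Indeed, otherwise $v\preceq u_j$ would hold at time $t_j$ and hence at time $t_j'$, putting $u_j$ in $G_j$.

If $i<j$, then (3) shows that every member of $S_j$ already dominates $u_j$ at time $t_i'$. Thus $u_j\in G_i$, and so the leavers of an epoch are distinct. By (2), for each $i$, fewer than $L$ later leavers lie outside $K_i$.

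Put $a_j=|N_{u_j}(t_j)|$. If $i<j$ and $u_j\in K_i$, then $a_j>a_i$ by (3). Hence no value occurs more than $L$ times among the $a_j$.

We claim that at most $L^2+L$ leavers both lie in $G_m$ and gain at most $L$ links during the epoch. Fewer than $L$ lie in $G_m\setminus K_m$. Consider such a leaver $u_j\in K_m$, so that $j<m$. Choose $i$ with $a_i$ maximal, and take $v\in S_i\cap S_j\cap S_m$. The set $N_v$ is constant during the epoch, and $|N_v|>a_i$ by (3).

Since $u_j\notin G_j$, we have $N_{u_j}(t_j')\not\subseteq N_v$. Yet $u_j$ and $v$ are comparable at the later time $t_m$, so $N_v\subseteq N_{u_j}(t_m)$. It follows that $a_i-L<a_j\le a_i$. At most $L^2$ indices $j$ satisfy this, which proves the claim.

Call a leaver *regular* if he belongs to $Z_1$. All but fewer than $L$ leavers of the epoch are regular, and the regular ones form a chain at time $t_1$. Over all epochs, only $O(nL)=O(n^2/L)$ swings have a leaver who is not regular.

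**Step 3: returns.** It remains to count the pairs $(u,e)$ such that $u$ is a regular leaver in epoch $e$. Let $e'$ be the next epoch in which $u$ is a regular leaver. Call the pair *cheap* if $e'$ exists, $e'\le e+L$, and $u$ gains at most $L$ links during epochs $e,\dots,e'$.

Fix $u$. There is at most one pair for which $e'$ does not exist, and there are $O(n/L)$ with $e'>e+L$. Each link of $u$ lies in at most two of the ranges $e,\dots,e'$, so at most $2n/L$ pairs violate the last condition. Summing over $u$, only $O(n^2/L)$ pairs are not cheap.

Now fix $e$ and $e'$, and let $W$ be the set of receivers who have a cheap pair with these epochs. Use the notation of Steps 1 and 2 for epoch $e$. Remove from $W$ its at most $L^2+L$ members in $G_m$. Keep one member of $W$ from each other bloc that it meets at time $t_m'$.

At least $(|W|-L^2-L)/(d+L)$ receivers remain. Their neighborhoods are nested at time $t_1$, pairwise incomparable at time $t_m'$, and nested again at the start of the first swing of epoch $e'$. Each gains at most $L$ elements in between. By Lemma 7 and (1),
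$$|W|\le L^2+L+(d+L)(L+1)4^L=O(nL^24^{-L}).$$
There are $O(nL)$ choices of $e$ and $e'$. So the number of cheap pairs is $O(n^2L^34^{-L})=O(n^2/L)$. ∎

### Proof of Theorem 2

**(a) Parameters.** We may assume that $n$ is large. Put
$$p=\lceil n^{1/7}\rceil,\qquad B=\Big\lceil\frac{k+3}{p+1}\Big\rceil,\qquad B'=k+3-pB\in[B-p,B].$$
Write $r-3=aB+z$ with integers $a\geq0$ and $0\le z<B$, and let $q=p+a+1$. Then $n=z+(q-1)B+B'$, with $q=\Theta(n^{1/7})$ and $B=\Theta(n^{6/7})$. Let
$$h=\lceil\sqrt{qn}\rceil+1,\qquad T=2h+1+2\lceil\log_2n\rceil,\qquad\rho=2qT+4,\qquad b=B'-\rho-2h-q.$$
Thus $B-b=O(n^{5/7})$ and $qb=n-O(n^{6/7})$.

Build a tagged network with $z$ centers and a ring of length $\rho$, which supplies $qT$ tags. The main receivers are:

- *groups* $U_1,\dots,U_q$ of size $b$;
- *hubs* $c_1,\dots,c_q$;
- receivers $v_1,\dots,v_h$ and $w_1,\dots,w_h$;
- $(q-1)(B-b)$ *fillers*.

The total number of receivers is $n$. Initially, link all pairs of main receivers, with two exceptions. Members of different groups are unlinked, and $c_i$ is unlinked to $U_j$ for $j>i$.

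We maintain a set $R\subseteq\{1,\dots,h\}^2$. It initially contains all pairs and always contains the diagonal.

**Phases.** In phase $i=1,\dots,q-1$, let $\le_i$ be the preorder on the main receivers generated by
$$u\le_ic_i\le_iw_1\quad(u\in U_i),\qquad u\le_iv_e\quad(u\in U_i,\ e\le h),\qquad v_e\le_iw_{e'}\quad((e,e')\in R).$$
If $a\ge1$, we also make each $U_j$ with $j\ne i$, together with $B-b$ fillers of its own, an equivalence class of $\le_i$.

Call $c_i$ and all the $v_e$ and $w_e$ *senior*. Label the other main receivers by binary strings of length $\lceil\log_2n\rceil$, with equal labels exactly for equivalent receivers. At the start of the phase, give all tags of earlier phases to all main receivers. Then use $T$ new tags as follows.

- For each senior $s$, give one tag, called the tag of $s$, to every main receiver $u$ with $u\not\le_is$.
- For each position and bit value, give one tag to all seniors and to all receivers whose label has that bit in that position.

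The holders of each tag form an upward closed set for $\le_i$. If $u\not\le_is$, some tag is held by $u$ and not by $s$: one of the first kind if $s$ is senior, and one of the second kind otherwise. So inclusion of tag sets is exactly $\le_i$.

The phase has one *episode* for each $u'\in U_{i+1}\cup\dots\cup U_q$. In it, link $u'$ to the members of $U_i$ one at a time, and *record* the network just before each of these $b$ links. Then link $u'$ to $c_i$. Finally, delete an off-diagonal pair $(e,e')$ from $R$ by giving $v_e$ the tag of $w_{e'}$.

Because the diagonal remains in $R$, this deletion changes no other relation of $\le_i$. There are $\binom q2b\le qn\le h^2-h$ episodes in total, so a pair is always available.

**The recorded networks.** Consider a network recorded after $j\in\{0,\dots,b-1\}$ links of an episode. The $v_e$ and $w_e$ are linked to all main receivers. Restricted to main receivers, $c_i$ has the same neighborhood as the $b-j$ members of $U_i$ not yet linked to $u'$. The other $j$ members have $u'$ in addition.

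By Lemma 5, domination among $U_i$ and the seniors is therefore $\le_i$ with $j$ relations $u\le_ic_i$ removed. The maximal chains of this set are the triples $\{u,v_e,w_{e'}\}$ with $u\in U_i$ and $(e,e')\in R$, and $b-j\ge1$ triples $\{u,c_i,w_1\}$. Their number is
$$M=b|R|+b-j.$$
This falls by exactly one from each recorded network to the next, including between episodes and between phases.

If $a=0$, every other non-center is comparable only to centers, and Lemma 6(a) applies with $t=3$.

If $a\ge1$, each of the $q-1$ equivalence classes of size $B$ is a chain. Indeed, its members have the same tags, and its fillers are linked to all main receivers. Its group members differ only in their links to $U_i\cup\{c_i\}$, and each of them except $u'$ has all of these links or none. The other $B'\le B$ non-centers form a $3$-layered set, whose singletons are the ring members and the other hubs. Since $a\le q-1<M$, Lemma 6(b) applies with $Q=q-1$.

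In both cases all parameters except $M$ stay fixed. So the values strictly increase along the recorded networks, whose number is
$$\binom q2b^2=\frac{(qb)^2}2\Big(1-\frac1q\Big)=\binom n2-O(n^{13/7}).$$
Only $O(n^{13/7})$ steps of this sequence can add more than one link. Any growth process through these networks therefore has the stated property.

**(b)** If $k=n-1$, Lemma 4 shows that the value is $V^p$ when there is a comparable pair and $V_k^n$ otherwise.

Let $k=n-2$, and let $g_0\subsetneq\dots\subsetneq g_L$ be increasing, with $L\geq1$. For $i\ge1$, the network $g_i$ has no chain of size three, so $N$ is $2$-layered. By Lemma 6(a), the numbers $2/\theta(g_i)=2M+2\varphi$ are strictly decreasing positive integers.

Suppose that $g_1$ has $E$ links. Every chain of size two is a link, so $L\le2E+n$. Also $L-1\le\binom n2-E$. Adding twice the second inequality to the first gives $3L\le n^2+2$. ∎

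### Proof of Theorem 3

By Lemma 1, each link of a run destroys a domination relation. Only the neighborhoods of its endpoints change. We can therefore name the endpoints $a,b$ and find a third receiver $c$ such that, just before the link is added,
$$N_a\subseteq N_c,\qquad b\notin N_c. \tag{4}$$
Fix one such choice for each link, and call $a$ its *owner*.

A clique created by the link contains $a$ and $b$, and so does not contain $c$. Replacing $b$ by $c$ gives a clique of the same size in the old network. Hence $\omega$ is constant.

A *ladder of length $j$* for a receiver $u$ is a list of pairs of receivers $(v_1,w_1),\dots,(v_j,w_j)$ such that, with $v_{j+1}=u$:

1. $w_i\notin N_{v_i}$ for all $i\le j$;
2. $v_i,w_i\in N_{v_l}$ whenever $i<l\le j+1$.

These conditions make $v_1,\dots,v_{j+1}$ distinct and pairwise linked, so $j\le\omega-1$. We show by induction along the run that a receiver who has owned $j$ links has a ladder of length $j$. Initially all ladders are empty.

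Consider the next link, with $a,b,c$ as in (4). It can spoil a ladder only through a pair with $\{v_i,w_i\}=\{a,b\}$. Before adding the link, replace $a$ by $c$ in each such pair, one pair at a time. Condition 2 is preserved because $N_a\subseteq N_c$ and membership in neighborhoods is symmetric. Condition 1 is preserved because $b\notin N_c$. Every ladder now survives the new link.

Next, append $(c,b)$ to the ladder of $a$. All earlier entries lie in the old neighborhood of $a$, and hence in $N_c$. After the link is added, $c,b\in N_a$ and $b\notin N_c$. So the longer list is a ladder, which completes the induction.

Each receiver thus owns at most $\omega-1$ links, and the length $L$ of the run is at most $n(\omega-1)$. The first network already has at least $\binom\omega2$ links. With $\xi=(\omega-1)/n$, we obtain
$$L\le n^2\min\Big\{\xi,\frac{1-\xi^2}2\Big\}\le(\sqrt2-1)n^2.$$

For the last assertion, let $h=\lfloor(k-2)/6\rfloor$. Take a tagged network with $r-2$ centers and a clique of main receivers $v_1,\dots,v_h,w_1,\dots,w_h$. The ring has $k+2-2h\ge4h+4$ members, so it supplies $2h$ tags.

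Order the main receivers by putting every $v_e$ below every $w_{e'}$. For each main receiver $s$, give one tag to all main receivers who are neither $s$ nor below $s$. By Lemma 5, this order is the domination order.

Now give $v_e$ the tag of $w_{e'}$ for each $e\ne e'$, one link at a time. The non-centers remain $2$-layered, with the ring members as the only singletons, and each link lowers $M$ by one. By Lemma 6(a), this is a run of length $h^2-h=\Omega(n^2)$. ∎
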